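# A UNIFORMLY CONVERGENT MONOTONE V-CYCLE FOR VARIATIONAL INEQUALITIES WITH ARBITRARY CONVEX NODAL TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite element problems whose energy is an elliptic quadratic functional plus arbitrary convex functions of the nodal values. For piecewise smooth nonlinearities in two dimensions, Kornhuber proved an asymptotic multigrid rate that requires non-degeneracy and depends on the mesh and on the nonlinearity. We replace his constrained Newton linearization by recursively restricted Moreau envelopes, stored in tables that are only partly renewed in each cycle. On uniformly refined simplicial meshes in any dimension, the resulting monotone V-cycle satisfies a global geometric error bound whose rate is independent of the mesh and of the nonlinearity. Neither smoothness nor non-degeneracy is needed. In exact arithmetic, with a sparse stiffness matrix and scalar nodal problems solved at unit cost, $\nu$ cycles for $n$ unknowns take $\mathcal O(n(\nu+\log n))$ operations. Reducing the energy norm of the error by a factor $\varepsilon$ then costs $\mathcal O(n\log(n/\varepsilon))$. In two dimensions, for small $\varepsilon$ below the mesh size, this worst-case order is optimal among deterministic methods with pointwise access to the nonlinearity.

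## 1. Introduction

Let $\mathcal T_0,\dots,\mathcal T_j$, $j\ge1$, be nested simplicial partitions of a bounded polyhedral Lipschitz domain $\Omega\subset\mathbb R^d$, obtained by uniform, shape regular refinement. The simplices of $\mathcal T_k$ have diameters of order $2^{-k}$. We write $\mathcal S_k\subset H_0^1(\Omega)$ for the linear finite element space, $\mathcal N_k$ for its $n_k$ interior nodes and $\lambda_p$ for the nodal basis functions. We want to solve

$$u_j\in\mathcal S_j:\qquad E(u_j)\le E(v)\qquad\forall v\in\mathcal S_j, \tag{1.1}$$

where

$$E(v)=\tfrac12a(v,v)-\ell(v)+\sum_{p\in\mathcal N_j}\Phi_p(v(p)).$$

The form $a(\cdot,\cdot)$ is symmetric, continuous and elliptic on $H_0^1(\Omega)$, with energy norm $\|\cdot\|$, and $\ell$ is linear. The functions $\Phi_p:\mathbb R\to\mathbb R\cup\{+\infty\}$ are only assumed to be convex, lower semicontinuous and proper. The solution exists and is unique, and the energy error satisfies

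$$G(v):=E(v)-E(u_j)\ge\tfrac12\|v-u_j\|^2. \tag{1.2}$$

Kornhuber [10] treats $d=2$ and $\Phi_p=h_p\Phi$ with $h_p=\int_\Omega\lambda_p\,dx$, under the conditions

$$\begin{aligned}&\Phi=\infty\text{ on }(-\infty,0),\qquad|\Phi(z)-\Phi(z')|\le C_\Phi(1+z+z')|z-z'|\quad\forall z,z'\ge0,\\&\Phi\in C^2(0,\infty),\qquad\Phi''\text{ locally Lipschitz on }(0,\infty).\end{aligned} \tag{1.3}$$

His method combines Gauß–Seidel smoothing with constrained Newton linearization and costs $\mathcal O(n_j)$ per cycle. His main result [10, Theorems 5.6 and 6.1] is

$$\|u_j-u_j^{\nu+1}\|_{u_j}\le\bigl(1-c\gamma_j^{-1}(j+1)^{-4}\bigr)\|u_j-u_j^\nu\|_{u_j}\qquad\forall\nu\ge\nu_j. \tag{1.4}$$

Here $\|v\|_{u_j}^2=\|v\|^2+\sum_{u_j(p)>0}h_p\Phi''(u_j(p))v(p)^2$, and $\gamma_j$ compares this norm with $\|\cdot\|$. The estimate assumes non-degeneracy and a condition on the relative size of the local corrections [10, (5.9), (5.32)]. No bound for $\nu_j$ is given.

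Global rates depending on the number of levels were later obtained for obstacle problems by Tai [16] and Badea [1]; see also the survey [5]. Truncated nonsmooth Newton multigrid converges globally for a wide class of separable terms [6]. Park proved rates independent of the nonlinearity for additive Schwarz methods applied to semilinear problems [14]. He recently extended this independence to multigrid with exact local problems, and established sharp, mesh-dependent bounds for several multigrid methods for variational inequalities [15]. Exact local problems, however, require access to the fine grid from every level. For graph Laplacians with bound constraints, Chen, Peng and Wang [4] give a randomized method whose cost on sparse graphs is $\mathcal O(n\log^8n\,\log(1/\varepsilon))$.

In this paper we construct a different monotone V-cycle for (1.1). For every initial guess $w\in\mathcal S_j$, its iterates satisfy

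$$\tfrac12\|u^\nu-u_j\|^2\le G(u^\nu)\le\rho^\nu\min\bigl\{G(w),\,C4^j\|w-u_j\|^2\bigr\}\qquad\forall\nu\ge0, \tag{1.5}$$

where $\rho<1$ and $C$ are independent of $j$, $\ell$, $w$ and the $\Phi_p$ (Theorem 5.2). Compared with (1.4), the rate contains neither $\gamma_j$ nor $j$, there is no transient phase, and the additional hypotheses disappear. As in (1.4), scalar problems on the finest grid are solved exactly. Counting each as one operation, and assuming a sparse stiffness matrix, $\nu$ cycles cost $\mathcal O((j+\nu)n_j)$. Section 6 gives a complementary lower bound.

Several ingredients are borrowed. The underlying linear method is that of Bramble, Pasciak and Xu [3]. Coarse grid majorants of the nonlinearity are the principle of monotone multigrid [9]. Sums of envelopes arise in dynamic programming on trees [4, 8]. In [4] they are also compressed on a geometric grid, with an error criterion like (3.7) below. Comparison functions lying between zero and the error are familiar from [16].

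There are two new steps. First, the tree recursion can be run on the overlapping multilevel nodal basis with a loss independent of $j$ (Section 3). Second, its tables can be reused from cycle to cycle (Sections 4 and 5).

## 2. Nonlinear Jacobi Relaxation

A point belonging to several partitions is regarded as a different node on each level. For $v\in\mathcal S_k$ put

$$|v|_k^2=c_k\sum_{p\in\mathcal N_k}v(p)^2,\qquad c_k=c_02^{(2-d)k}.$$

This is equivalent to $4^k\|v\|_{L^2}^2$. By the multilevel norm equivalence [2, 13], we can fix $c_0$ independently of $j$ such that

$$\Bigl\|\sum_{k=0}^jd_k\Bigr\|^2\le\sum_{k=0}^j|d_k|_k^2\qquad\forall d_k\in\mathcal S_k, \tag{2.1}$$

and every $e\in\mathcal S_j$ has a splitting

$$e=\sum_{k=0}^jd_k,\qquad d_k\in\mathcal S_k,\qquad\sum_{k=0}^j|d_k|_k^2\le C\|e\|^2. \tag{2.2}$$

Generic constants $C$ depend only on $\Omega$, $\mathcal T_0$, the shape regularity, $c_0$, and the continuity and ellipticity constants of $a(\cdot,\cdot)$.

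We first collect some facts on scalar problems [11]. Let $\psi$ be convex, lower semicontinuous and proper on $\mathbb R$. By $\psi'$ we mean its right derivative, extended by $-\infty$ to the left and $+\infty$ to the right of its domain. For $c>0$, consider the Moreau envelope

$$F(t)=\min_s\bigl\{\psi(s)+\tfrac c2(s-t)^2\bigr\}.$$

Let $P(t)$ be the minimizer and $f=F'$. Both $P$ and $f/c$ are nondecreasing and 1-Lipschitz, and

$$f(t)=c(t-P(t))\in\partial\psi(P(t)),\qquad P(t)\le s\iff c(t-s)\le\psi'(s). \tag{2.3}$$

If $\psi(0)=0$, strong convexity shows that the *gain* $g=-F(0)$ satisfies

$$g\ge\tfrac c2P(0)^2. \tag{2.4}$$

Indices and accents on $\psi$ are inherited by $F,P,f,g$. For nodes in $\mathcal N_k$ we always take $c=c_k$.

**Lemma 2.1.** *Let $r,\tilde r,\alpha,t\in\mathbb R$ and $s=P(t)$. If $\psi'(s)+r\le\tilde\psi'(s+\alpha)+\tilde r$, then*

$$f(t)+r\le\tilde f(\tilde t)+\tilde r,\qquad\tilde t=t+\alpha+|r-\tilde r|/c.$$

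*Proof.* If $\tilde P(\tilde t)\le s+\alpha$, then $\tilde f(\tilde t)\ge c(t-s)+|r-\tilde r|=f(t)+|r-\tilde r|$. Otherwise $\tilde f(\tilde t)\ge\tilde\psi'(s+\alpha)$, and we use $\psi'(s)\ge f(t)$. □

For $w\in\mathcal S_j$, let $r_p=\ell(\lambda_p)-a(w,\lambda_p)$ denote the residuals on all levels. If $E(w)<\infty$, define the local energies

$$\psi_p(s)=\Phi_p(w(p)+s)-\Phi_p(w(p))-r_ps,\qquad p\in\mathcal N_j. \tag{2.5}$$

Then

$$E(w+v)-E(w)=\tfrac12\|v\|^2+\sum_{p\in\mathcal N_j}\psi_p(v(p)). \tag{2.6}$$

Evaluating $P_p(t)$ amounts to solving $x\in z+c_j^{-1}\partial\Phi_p(z)$ for $z$, with $x=w(p)+t+r_p/c_j$. We call this a *scalar solve*. Our method accesses $\Phi_p$ in no other way.

Dropping the constant in (2.5) defines $P_p$ also when $E(w)=\infty$. The Jacobi step is $(\mathcal M_jw)(p)=w(p)+P_p(0)$.

**Lemma 2.2.** *Let $w\in\mathcal S_j$, $u^0=\mathcal M_jw$ and $\Gamma=G(u^0)+\frac12|u^0-w|_j^2$. Then*

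$$\Gamma\le G(w),\qquad\Gamma\le C4^j\|w-u_j\|^2,\qquad\Gamma\le C4^j|u^0-w|_j^2.$$

*Proof.* The step $x=u^0-w$ minimizes $E(w+v)-\frac12\|v\|^2+\frac12|v|_j^2$, which is 1-strongly convex with respect to $|\cdot|_j$. Since $\|x\|\le|x|_j$, we get

$$E(u^0)+\tfrac12|v-x|_j^2\le E(w+v)+\tfrac12|v|_j^2\qquad\forall v\in\mathcal S_j.$$

The choice $v=0$ gives the first bound. For $v=e=u_j-w$ we obtain $2G(u^0)+|e-x|_j^2\le|e|_j^2$. This gives the second bound, because $|x|_j\le2|e|_j\le C2^j\|e\|$. It also gives $2G(u^0)\le|x|_j^2+2|x|_j|e-x|_j$. As $|e-x|_j^2\le C4^jG(u^0)$ by (1.2), the third bound follows. □

## 3. Monotone Coarse Grid Correction by Moreau Envelopes

Fix $w$ with $E(w)<\infty$. A node $p$ on a finer level than $q\in\mathcal N_k$ is a *descendant* of $q$ if $\lambda_q(p)>0$. If moreover $p\in\mathcal N_{k+1}$, it is a *child*, written $p\prec q$.

Starting from (2.5) and proceeding from fine to coarse, we form

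$$\chi_q(t)=\sum_{p\prec q}\lambda_q(p)\bigl(F_p(t)-F_p(0)\bigr),\qquad q\in\mathcal N_k,\quad k<j, \tag{3.1}$$

and select a convex approximation $\psi_q:\mathbb R\to\mathbb R$ of $\chi_q$ with $\psi_q(0)=0$. We then return from coarse to fine, defining $v_k\in\mathcal S_k$ by

$$v_{-1}=0,\qquad v_k(p)=P_p(v_{k-1}(p)),\quad p\in\mathcal N_k. \tag{3.2}$$

Let $\mathcal G=\sum_{k=0}^j\sum_{p\in\mathcal N_k}g_p$ be the total gain.

**Proposition 3.1.** *If $\psi_q\ge\chi_q$ for all coarse nodes $q$, then $E(w+v_j)\le E(w)-\mathcal G$.*

*Proof.* The hat functions of all vertices of $\mathcal T_{k-1}$ sum to one, and $v_{k-1}$ vanishes on the boundary. Hence Jensen's inequality yields

$$\sum_{p\in\mathcal N_k}\psi_p(v_k(p))+\tfrac12|v_k-v_{k-1}|_k^2=\sum_{p\in\mathcal N_k}F_p(v_{k-1}(p))\le\sum_{q\in\mathcal N_{k-1}}\psi_q(v_{k-1}(q))-\sum_{p\in\mathcal N_k}g_p,$$

with $\mathcal N_{-1}=\emptyset$. Sum over $k$ and use (2.1) and (2.6). □

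To bound $\mathcal G$ from below, we surround the partial sums $e_k$ of (2.2) by intervals $e_k\pm z_k$ that are almost nested.

**Lemma 3.2.** *For every $e\in\mathcal S_j$ there are $e_k,z_k,\bar z_k\in\mathcal S_k$, $0\le k\le j$, with $e_j=e$, $\bar z_0=0$ and $0\le z_k\le|e_k|$ at the nodes, such that*

$$|e_{k-1}(q)-e_{k-1}(p)|+z_{k-1}(q)\le\bar z_k(p) \tag{3.3}$$

*for $p\in\mathcal N_k$, $k\ge1$, and all vertices $q$ of $\mathcal T_{k-1}$ with $\lambda_q(p)>0$. Moreover, with $e_{-1}=0$,*

$$\sum_{k=0}^j\bigl(|e_k-e_{k-1}|_k^2+|\bar z_k-z_k|_k^2\bigr)\le C\|e\|^2. \tag{3.4}$$

*Proof.* Take (2.2) and put $e_k=d_0+\dots+d_k$. Let $D2^{-k}$ bound the diameters in $\mathcal T_k$. For $v\in\mathcal S_k$, a simplex $T\in\mathcal T_k$ and a vertex $q$, set

$$o_k(v,T)=D2^{-k}\bigl|\nabla v|_T\bigr|,\qquad o_k(v,q)=\max_{T\ni q}o_k(v,T),$$

$$\zeta_k(v,q)=\bigl(|v(q)|-4o_k(v,q)\bigr)_+,\qquad\xi_k(v,T)=\bigl(5o_k(v,T)-\min_T|v|\bigr)_+,$$

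and $\Xi_k(v)^2=c_k\sum_T\xi_k(v,T)^2$. Define $z_k(q)=\zeta_k(e_k,q)$. For $k\ge1$, let $\bar z_k(p)$ be the smallest number $\ge z_k(p)$ satisfying (3.3).

Consider $p,q$ as in (3.3), and abbreviate $o=o_{k-1}(e_{k-1},q)$. Then $|e_{k-1}(q)-e_{k-1}(p)|\le o$. Since $\operatorname{supp}\lambda_p\subset\operatorname{supp}\lambda_q$, we also have $o_k(e_{k-1},p)\le o/2$. If $z_{k-1}(q)>0$, the left side of (3.3) is therefore at most

$$|e_{k-1}(p)|-2o\le\zeta_k(e_{k-1},p)\le z_k(p)+C\max_{\operatorname{supp}\lambda_p}|d_k|.$$

If $z_{k-1}(q)=0$, then $|e_{k-1}(q)|\le4o$, and the left side is at most $o\le\max_{T\ni q}\xi_{k-1}(e_{k-1},T)$. Thus

$$|\bar z_k-z_k|_k^2\le C\bigl(|d_k|_k^2+\Xi_{k-1}(e_{k-1})^2\bigr),\qquad k\ge1. \tag{3.5}$$

Also $|z_0|_0\le|d_0|_0$. It remains to bound $\sum_k\Xi_k(e_k)^2$. We claim that

$$\Xi_{k+n}(v)^2\le C2^{-n}\,\Xi_k(v)^2\qquad\forall v\in\mathcal S_k,\quad n\ge1. \tag{3.6}$$

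Let $T\in\mathcal T_k$ and $\gamma=5o_k(v,T)$. Each subsimplex $T'\in\mathcal T_{k+n}$ of $T$ has $\xi_{k+n}(v,T')\le2^{-n}\gamma$. This value vanishes unless $T'$ meets the set $\{|v|<2^{-n}\gamma\}$. As $v$ is affine on $T$, that set lies in a slab of width $10D2^{-k-n}$. Hence at most $C2^{n(d-1)}$ subsimplices contribute. If one does, then $\xi_k(v,T)\ge\gamma/2$. Since $c_{k+n}2^{n(d-1)}4^{-n}=2^{-n}c_k$, we obtain (3.6).

Fix $n$ such that the factor in (3.6) is at most $1/4$. Inverse estimates give $|\Xi_k(v)-\Xi_k(v')|\le C|v-v'|_k$. Consequently,

$$\Xi_k(e_k)\le\tfrac12\Xi_{k-n}(e_{k-n})+C\sum_{k-n<l\le k}|d_l|_l,$$

where terms with negative index are zero. Taking the Euclidean norm over $k$ gives $\sum_k\Xi_k(e_k)^2\le C\sum_k|d_k|_k^2$. Now (3.4) follows from (3.5) and (2.2). □

**Theorem 3.3.** *Let $\sigma_k\ge1$ with $\prod_{k<j}\sigma_k\le4$. Assume that*

$$\psi_q(t)\le\sigma_k^{-1}\chi_q(\sigma_kt)+A_q\qquad\forall t\in\mathbb R,\quad q\in\mathcal N_k,\quad k<j, \tag{3.7}$$

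*with $A_q\ge0$, and let $\mathcal A$ be the sum of all $A_q$. Then*

$$\mathcal G\ge\theta\,G(w)-\mathcal A,$$

*where $\theta\in(0,\frac18]$ is independent of $j$, $\ell$, $w$ and the $\Phi_p$.*

*Proof.* Apply Lemma 3.2 to $e=u_j-w$. Put $\theta_0=\theta$ and $\theta_k=\sigma_{k-1}\theta_{k-1}\le4\theta$. Let $S_{-1}=0$ and

$$S_k=\frac1{2\theta_k}\sum_{p\in\mathcal N_k}\sum_\pm\psi_p\bigl(\theta_k(e_k(p)\pm z_k(p))\bigr).$$

For $k\ge1$, (3.7) and (3.1) give

$$S_{k-1}\le\frac1\theta\sum_{q\in\mathcal N_{k-1}}A_q+\frac1{\theta_k}\sum_{p\in\mathcal N_k}\sum_{q,\pm}\frac{\lambda_q(p)}2\Bigl(F_p\bigl(\theta_k(e_{k-1}(q)\pm z_{k-1}(q))\bigr)+g_p\Bigr).$$

We may include the boundary vertices $q$ in the last sum, since they contribute zero.

For fixed $p$, the weights $\lambda_q(p)/2$ then sum to one. The points $e_{k-1}(q)\pm z_{k-1}(q)$ have weighted mean $e_{k-1}(p)$ and, by (3.3), lie within $\bar z_k(p)$ of it. A convex function lies below its chords, so the inner sum is at most

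$$g_p+\tfrac12\sum_\pm F_p\bigl(\theta_k(e_{k-1}(p)\pm\bar z_k(p))\bigr).$$

For $k=0$ this expression is zero, so it also serves to bound $S_{-1}$.

Insert $s=\theta_k(e_k(p)\pm z_k(p))$ in the definition of $F_p$. For all $k\ge0$ we find

$$S_{k-1}\le S_k+\frac1\theta\Bigl(\sum_{q\in\mathcal N_{k-1}}A_q+\sum_{p\in\mathcal N_k}g_p\Bigr)+2\theta\bigl(|e_k-e_{k-1}|_k^2+|\bar z_k-z_k|_k^2\bigr).$$

On the finest level, both points $\theta_j(e(p)\pm z_j(p))$ lie between $0$ and $e(p)$, because $\theta_j\le\frac12$. Convexity, $\psi_p(0)=0$ and (2.6) imply

$$S_j\le\sum_{p\in\mathcal N_j}\psi_p(e(p))=-G(w)-\tfrac12\|e\|^2.$$

Summation and (3.4) yield $G(w)+\frac12\|e\|^2\le\theta^{-1}(\mathcal G+\mathcal A)+C\theta\|e\|^2$. We choose $\theta\le\frac18$ with $C\theta\le\frac12$. □

The exact choice $\psi_q=\chi_q$ thus reduces $G$ by the factor $1-\theta$ in each step. We next construct approximations that are cheap to evaluate.

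## 4. Piecewise Linear Coarse Grid Energies

Let $u^0,u^1,\dots$ be any sequence of finite energy, and put $u^{-1}=u^0$. A superscript $\nu$ refers to the construction of Section 3 at $w=u^\nu$, called cycle $\nu$. Fix parameters $\tau_*>0$ and $\kappa\in(0,\frac14]$. Choose $C_0\ge1$ with $c_{k+1}\sum_{p\prec q}\lambda_q(p)\le C_0c_k$ for all $k$ and $q\in\mathcal N_k$, and set $K=24C_0$.

Each node carries a radius that measures recent changes. With

$$\beta_p^\nu=|P_p^\nu(0)|+|r_p^\nu-r_p^{\nu-1}|/c_l,\qquad p\in\mathcal N_l,$$

we define

$$\begin{aligned}\tau_p^\nu&=\max\bigl\{\tfrac14\tau_p^{\nu-1},\ |u^\nu(p)-u^{\nu-1}(p)|\bigr\},&\tau_p^{-1}&=0,&&p\in\mathcal N_j,\\\tau_q^\nu&=\max\bigl\{\tfrac14\tau_q^{\nu-1},\ K\max_{p\prec q}(\tau_p^\nu+\beta_p^\nu)\bigr\},&\tau_q^{-1}&=4\tau_*,&&q\in\mathcal N_k,\ k<j.\end{aligned} \tag{4.1}$$

We remove the residual from the slopes by writing

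$$y_q^\nu=(\chi_q^\nu)'+r_q^\nu=\sum_{p\prec q}\lambda_q(p)(f_p^\nu+r_p^\nu),\qquad B_q^\nu=(\psi_q^\nu)'+r_q^\nu.$$

Now fix $q\in\mathcal N_k$ of *depth* $m=j-k\ge1$, and suppress the index $q$. Put

$$L=6m^2+1,\qquad\sigma=\sigma_k=1+m^{-2},\qquad\delta^\nu=\kappa^m\tau^\nu,\qquad V^\nu=\tau^1+\dots+\tau^\nu,$$

with $V^0=0$. Note that $\prod_k\sigma_k\le\sinh(\pi)/\pi<4$.

For $i\in\mathbb Z$, *row* $i$ in cycle $\nu$ consists of the $L$ smallest multiples of $2^i$ exceeding $V^\nu$. It is *active* if $(L-1)2^i\ge\delta^\nu$. Its *date* $\mu(i,\nu)$ is the first $\mu\ge0$ with $\lfloor2^{-i}V^\mu\rfloor=\lfloor2^{-i}V^\nu\rfloor$. The date is nonincreasing in $i$ and nondecreasing in $\nu$.

To $s\ge0$ we assign a triple $(i,X,\mu)$. Here $i$ is the lowest active row with a point greater than $V^\nu+s$, $X$ is the smallest such point, and $\mu=\mu(i,\nu)$. We define the continuous, piecewise linear function $\psi^\nu$ by $\psi^\nu(0)=0$ and

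$$B^\nu(s)=y^\mu(X-V^\mu). \tag{4.2}$$

Symmetrically, its left derivative at $-s$ is $y^\mu(-(X-V^\mu))-r^\nu$. Thus the $2L$ values attached to a row are recomputed only when its points change. An active row was already active at its date $\mu$, since $\mu<\nu$ implies $2^i>\tau^{\mu+1}\ge\delta^\mu$.

For the analysis we use a second family $\hat\psi$, which is never computed. On the finest level, $\hat\psi_p=\psi_p$. On coarser levels, $\hat\chi$ and $\hat y$ are formed from the hatted children, and $\hat\psi^\nu$ is the continuous function with

$$\hat\psi^\nu=\psi^\nu\ \text{ on }[-\tau^\nu,\tau^\nu],\qquad\hat B^\nu(s)=\hat y^\nu(\sigma s)\ \text{ for }|s|>\tau^\nu. \tag{4.3}$$

Both constructions commute with a change of sign. Each statement below for positive arguments therefore has a mirror image.

**Lemma 4.1.** *For every node of depth $m\ge1$ and every cycle, $\psi$ and $\hat\psi$ are convex and have the following properties.*

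(a) *For $s\ge0$, we have $y(s)\le B(s)\le\hat B(s)\le\hat y(\sigma\max\{s,\delta\})$.*

(b) *All subgradients of $\psi$ and $\hat\psi$ at $s$ have modulus at most $2C_0c_k(|s|+\tau)$. Moreover $|P(0)|<\tau$, $\hat P(0)=P(0)$, $\hat g=g$, and $f\le\hat f$ on $[0,\infty)$.*

(c) *For $\nu\ge1$,*

$$B^\nu(s)\le B^{\nu-1}(s+\tau^\nu)\quad(s>\tau^\nu),\qquad\hat B^{\nu-1}(s)\le\hat B^\nu(s+\tau^\nu)\quad(s>\tau^{\nu-1}).$$

*Proof.* We use induction on the depth. On the finest level the two families coincide, and $B_p^\nu(s)=\Phi_p'(u^\nu(p)+s)$. There the inequalities in (c) hold for all real $s$.

*Step 1: comparison of successive cycles.* If a child $p$ is not on the finest level and $t\ge\tau^\nu/4$, then $t\ge6C_0\tau_p^\nu$. By (b) and (2.3), both $P_p^\nu(t)$ and $\hat P_p^\nu(t)$ exceed $\tau_p^\nu$. So (c) allows us to apply Lemma 2.1 with $\alpha=\tau_p^\nu$ to every child. Summing over the children and using (4.1), we get

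$$y^\nu(t)\le y^{\nu-1}(t+\tau^\nu)\qquad\text{for }t\ge\tau^\nu/4, \tag{4.4}$$

$$\hat y^{\nu-1}(t)\le\hat y^\nu(t+\tau^\nu)\qquad\text{for }t\ge\tau^{\nu-1}/4. \tag{4.5}$$

Put $Y^\mu(X)=y^\mu(X-V^\mu)$, which is nondecreasing in $X$. Since $\tau^{\mu+1}\ge\tau^\mu/4$, (4.4) implies

$$Y^0(X)\ge Y^1(X)\ge\dots\ge Y^\nu(X)\qquad\text{for }X\ge V^\nu+\tau^\nu. \tag{4.6}$$

*Step 2: convexity and the lower bound.* Let $(i,X,\mu)$ belong to $s\ge0$ in cycle $\nu$. Row $i-1$ is inactive or has no point beyond $V^\nu+s$. Hence

$$3m^22^i=(L-1)2^{i-1}\le\max\{s,\delta^\nu\}. \tag{4.7}$$

If $\mu<\nu$, then $2^i>\tau^\nu$. In that case (4.7) gives $s>\tau^\nu$, so (4.6) applies at $X$. In all cases,

$$B^\nu(s)=Y^\mu(X)\ge Y^\nu(X)\ge y^\nu(s).$$

If $(i',X',\mu')$ belongs to $s'>s$, then

$$i\le i',\qquad X\le X',\qquad\mu\ge\mu'. \tag{4.8}$$

Therefore $Y^\mu(X)\le Y^\mu(X')\le Y^{\mu'}(X')$, where (4.6) is needed only if $\mu'<\nu$. Thus $B^\nu$ is nondecreasing on $[0,\infty)$ and at least $y^\nu(0)$ there. Together with the mirror statement, this shows that $\psi$ is convex and $\chi'(0)\in\partial\psi(0)$.

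*Step 3: the upper bound.* Let $\Delta=V^\nu-V^\mu<2^i$ and $t=X-V^\mu$. Then $\Delta<t\le s+2^i+\Delta$. In particular, $t>\tau^{l+1}\ge\tau^l/4$ for $\mu\le l<\nu$. By (b) for the children, (4.5) and (4.7),

$$B^\nu(s)=y^\mu(t)\le\hat y^\mu(t)\le\hat y^\nu(t+\Delta)\le\hat y^\nu(s+3\cdot2^i)\le\hat y^\nu(\sigma\max\{s,\delta^\nu\}).$$

In view of (4.3), this proves (a) and the convexity of $\hat\psi$.

*Step 4: proof of (b).* The children satisfy $|\hat f_p(t)|\le c_{k+1}(|t|+|P_p(0)|)$. Hence $|\hat\chi'(t)|\le C_0c_k(|t|+\tau/K)$, and (a) gives the bound on subgradients. Since $P(\chi'(0)/c_k)=0$ and $\chi'(0)=\hat\chi'(0)$, we have $|P(0)|\le C_0\tau/K<\tau$.

So $\psi$ and $\hat\psi$ agree near $P(0)$, which yields $\hat P(0)=P(0)$ and $\hat g=g$. For $t\ge0$ we have $P(t)>-\tau$, and thus $\psi'(P(t))\le\hat\psi'(P(t))$. Lemma 2.1 gives $f(t)\le\hat f(t)$.

*Step 5: proof of (c).* Let $s>\tau^\nu$, and let $(i',X',\mu')$ now belong to $s+\tau^\nu$ in cycle $\nu-1$. Then $X'>V^\nu+s$ and $L2^{i'}>2\tau^\nu$. So row $i'$ is still active in cycle $\nu$ and still contains $X'$. Hence (4.8) holds again, and (4.6) gives the first inequality. The second follows from (4.3), (4.5) and $\sigma\ge1$. □

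Integrating (a) shows that $\psi_q\ge\chi_q$, and that the hatted family satisfies (3.7) with

$$A_q=\delta_q\bigl(\hat\chi_q'(2\delta_q)-\hat\chi_q'(-2\delta_q)\bigr). \tag{4.9}$$

The two families have the same gains. Write $G_\nu=G(u^\nu)$, and let $v^\nu$ be the correction $v_j$ from (3.2) in cycle $\nu$. Proposition 3.1 and Theorem 3.3 yield

$$G(u^\nu+v^\nu)\le G_\nu-\mathcal G^\nu,\qquad\mathcal G^\nu\ge\theta G_\nu-\mathcal A^\nu. \tag{4.10}$$

We count work in exact real arithmetic. Arithmetic operations, comparisons, integer parts, extraction of binary exponents, scaling by powers of two and scalar solves have unit cost. Constants in work estimates may depend on $\kappa$.

**Lemma 4.2.** *At a node of depth $m\ge1$, evaluating $P$ from the table costs $\mathcal O(m^3)$, and computing a row from the tables of the children costs $\mathcal O(m^5)$. In cycles $1,\dots,\nu$ together, $\mathcal O(m\nu)$ active rows change.*

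*Proof.* By Lemma 4.1(b) and (2.3), $s=P(t)$ satisfies

$$|s|\le|t|+\tau,\qquad|t|\le(1+2C_0)(|s|+\tau). \tag{4.11}$$

Depending on $|t|/\tau$, either $|s|\le C\tau$ or $|s|$ is comparable to $|t|$. The first range involves $\mathcal O(m)$ rows and the second $\mathcal O(1)$. Scanning their $\mathcal O(mL)$ linear pieces determines $s$. A row requires $\mathcal O(L)$ evaluations of $P_p$ at the children.

In cycle $l$ there are $\mathcal O(m)$ active rows with $2^i\le\tau^l$. To count the other changes, fix $i$ and a maximal run of cycles $l\ge1$ with $\tau^l<2^i$. During this run, row $i$ changes at most $1+\sum_l2^{-i}\tau^l$ times.

The term $1$ is unnecessary if the run starts at $l=1$, because $V^0=0$. A run starting at $l>1$ has $\tau^l<2^i\le\tau^{l-1}\le4\tau^l$, which allows at most two values of $i$ for each $l$. Finally, $\sum_{i:\,2^i>\tau^l}2^{-i}\tau^l\le2$. So there are at most $4\nu$ such changes. The changed rows are found by scanning upwards from the lowest active row to the first unchanged one. □

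## 5. A Uniformly Convergent Monotone Multigrid Method

Given $w\in\mathcal S_j$, we set

$$u^0=\mathcal M_jw,\qquad\tau_*=2^{-j}|u^0-w|_j,\qquad u^{\nu+1}=u^\nu+\tfrac12v^\nu. \tag{5.1}$$

If $\tau_*=0$, then $u^0=u_j$ by Lemma 2.2, and we stop. Otherwise (4.10) and convexity show inductively that all iterates have finite energy and

$$G_{\nu+1}\le G_\nu-\tfrac12\mathcal G^\nu. \tag{5.2}$$

The damping factor $\frac12$ lets us control the variation of $\partial\Phi_p$ around the new iterate, and hence the table error $\mathcal A^\nu$. With $\Gamma$ from Lemma 2.2, put

$$Z_\nu=4^{-\nu}\Gamma+\sum_{\mu=0}^\nu4^{\mu-\nu}G_\mu.$$

**Lemma 5.1.** *There are $\kappa_0>0$ and $C_1$, independent of $j$, $\nu$, $\ell$, $w$ and the $\Phi_p$, such that $\mathcal A^\nu\le C_1\kappa Z_\nu$ for all $\kappa\le\kappa_0$.*

*Proof.* We fix $\nu$ and mostly omit it. Constants in this proof do not depend on $\kappa$.

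*Step 1: the finest level.* Define $M\in\mathcal S_j$ by

$$M(p)=\tau_p^\nu=\max_{0\le\mu<\nu}2\cdot4^{\mu-\nu}|v^\mu(p)|,$$

with $M=0$ for $\nu=0$. By (1.2) and (4.10), $\|v^\mu\|^2\le8G_\mu$. The squared energy norm is equivalent to $c_j$ times the sum of squared differences along edges. A difference of two maxima is bounded by the maximum of the differences. Therefore

$$\|M\|^2\le CZ_\nu. \tag{5.3}$$

If $M(p)>0$, let $\omega_p$ be the diameter of the image of $I_p=u^\nu(p)+[-\frac16,\frac16]M(p)$ under $\partial\Phi_p$. Otherwise put $\omega_p=0$. We claim that

$$\sum_{p\in\mathcal N_j}M(p)\omega_p\le16Z_\nu. \tag{5.4}$$

The convex function $s\mapsto G(u^\mu+sv^\mu)$ maps $[0,1]$ into $[0,G_\mu]$. Its right derivative at $\frac34$ thus exceeds its left derivative at $\frac14$ by at most $8G_\mu$. With $J_p^\mu=u^\mu(p)+[\frac14,\frac34]v^\mu(p)$, this implies

$$\sum_{p:\,v^\mu(p)\ne0}|v^\mu(p)|\operatorname{diam}\partial\Phi_p(J_p^\mu)\le8G_\mu.$$

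Let $\mu$ attain the maximum defining $M(p)>0$. Then $|v^l(p)|\le4^{\mu-l}|v^\mu(p)|$ for $\mu<l<\nu$, so that $|u^\nu(p)-u^{\mu+1}(p)|\le|v^\mu(p)|/6$. Also $M(p)/6\le|v^\mu(p)|/12$. Since $u^{\mu+1}(p)$ is the midpoint of $J_p^\mu$, we get $I_p\subset J_p^\mu$. Summation over $\mu$ proves (5.4).

*Step 2: the coarse radii.* For any node $p$, put $\alpha_p=4^{-\nu}\tau_*+\max_{\mu\le\nu}4^{\mu-\nu}\beta_p^\mu$. On each level $l$,

$$c_l\sum_{p\in\mathcal N_l}P_p^\mu(0)^2\le2G_\mu,\qquad\sum_{p\in\mathcal N_l}\frac{(r_p^\mu-r_p^{\mu-1})^2}{c_l}\le\|u^\mu-u^{\mu-1}\|^2,\qquad c_ln_l\tau_*^2\le C\Gamma.$$

The first bound follows from (2.4) and (4.10), the second from (2.1) by duality, and the third from (5.1). Hence $c_l\sum_{p\in\mathcal N_l}\alpha_p^2\le CZ_\nu$.

For $q\in\mathcal N_k$ of depth $m\ge1$, let $M_q$ and $\overline M_q$ be the minimum and maximum of $M$ over its descendants in $\mathcal N_j$. Put

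$$b_q=\overline M_q-M_q+\max\{\alpha_p:\ p\text{ a descendant of }q\}.$$

An inverse estimate gives $c_k(\overline M_q-M_q)^2\le C2^{md}\|\nabla M\|_{L^2(\operatorname{supp}\lambda_q)}^2$. Each node descends from at most $d+1$ nodes of $\mathcal N_k$, and $c_k\le2^{md}c_l$ for $k<l\le j$. Together with (5.3), this yields

$$c_k\sum_{q\in\mathcal N_k}b_q^2\le C^mZ_\nu. \tag{5.5}$$

By (4.1), $\tau_q\le K\max_{p\prec q}(\tau_p+\alpha_p)$. If $p$ has depth $n$ and is $q$ or a descendant of $q$, induction on $n$ gives

$$\tau_p\le(2K)^n(M_q+b_q). \tag{5.6}$$

With $\eta=2K\kappa$, it follows that $\delta_p\le\eta^n(M_q+b_q)$ for $n\ge1$. We require $\eta\le1/100$.

*Step 3: the table errors.* Suppose first that $M_q\le2^{m+5}b_q$. Since $\hat\chi_q'$ is $C_0c_k$-Lipschitz,

$$A_q\le4C_0c_k\delta_q^2\le C(2\eta)^{2m}c_kb_q^2. \tag{5.7}$$

Now suppose that $b_q<2^{-m-5}M_q$. For any descendant $p$ and $t\ge0$, we have $\hat P_p(t)\le t+b_q$, so $\hat f_p(t)\le\hat\psi_p'(t+b_q)$. If $p$ has depth $n\ge1$, Lemma 4.1(a) then gives

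$$\hat f_p(t)\le\hat\chi_p'\bigl(2(t+b_q+2\eta^nM_q)\bigr).$$

Start from $\hat\chi_q'(2\delta_q)$ and apply these inequalities level by level. The weights combine to $\lambda_q(p)$, and the argument reached on the finest level is at most

$$b_q+\sum_{n=1}^m2^n(b_q+2\eta^nM_q)\le2^{m+1}b_q+8\eta M_q<M_q/6.$$

Thus $\hat\chi_q'(2\delta_q)\le\sum_{p\in\mathcal N_j}\lambda_q(p)\psi_p'(M(p)/6)$. With the mirror estimate and $\delta_q\le2\eta^mM_q$, we obtain

$$A_q\le2\eta^m\sum_{p\in\mathcal N_j}\lambda_q(p)M(p)\omega_p. \tag{5.8}$$

Sum (5.7) and (5.8), using (5.5) and (5.4). The result is

$$\mathcal A^\nu\le CZ_\nu\sum_{m\ge1}\bigl((C\eta^2)^m+\eta^m\bigr),$$

which proves the assertion for sufficiently small $\kappa_0$. □

We can now prove the main result. Fix $\kappa=\min\{\frac14,\kappa_0,\theta/(6C_1)\}$ and $\rho=1-\theta/4$.

**Theorem 5.2.** *Let the $\Phi_p$ be arbitrary convex, lower semicontinuous, proper functions, and let $w\in\mathcal S_j$. The iterates (5.1) have nonincreasing energy and satisfy*

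$$\tfrac12\|u^\nu-u_j\|^2\le G(u^\nu)\le\rho^\nu\min\bigl\{G(w),\,C4^j\|w-u_j\|^2\bigr\}\qquad\forall\nu\ge0. \tag{5.9}$$

*If the stiffness matrix has $\mathcal O(n_j)$ nonzero entries, then $u^\nu$ can be computed with at most $C(j+\nu)n_j$ operations in the cost model of Section 4. The constants $\rho<1$ and $C$ are independent of $j$, $\nu$, $\ell$, $w$ and the $\Phi_p$.*

*Proof.* Monotonicity is (5.2). We have $G_0\le\Gamma$. Assume that $G_\mu\le\rho^\mu\Gamma$ for $\mu\le\nu$. Since $\rho\ge\frac12$, this gives $Z_\nu\le3\rho^\nu\Gamma$. By (5.2), (4.10) and Lemma 5.1,

$$G_{\nu+1}\le\bigl(1-\tfrac\theta2\bigr)G_\nu+\tfrac12C_1\kappa Z_\nu\le\bigl(1-\tfrac\theta2+\tfrac\theta4\bigr)\rho^\nu\Gamma=\rho^{\nu+1}\Gamma.$$

Now (5.9) follows from Lemma 2.2.

We turn to the work. There are infinitely many rows of date $0$. We keep the data of cycle $0$ and compute such a row only when it is first read. We show that $\mathcal O(j)$ of them are read at each node.

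Lemma 2.2 gives $\Gamma\le C16^j\tau_*^2$. By (5.3), (5.5) and (5.6), $\tau_q^\nu\le C^j\rho^{\nu/2}\tau_*$, and therefore $V_q^\nu\le C^j\tau_*$. A row that changes in a cycle $\nu\ge1$ has $2^i\le V_q^\nu$, so it is sampled at arguments of modulus at most $LV_q^\nu$. The arguments in (3.2) are bounded by $\sum_k\max_{p\in\mathcal N_k}|P_p(0)|$. All these quantities are at most some $R\le C^j\tau_*$, uniformly in $\nu$.

By (4.11) and (4.7), an evaluation of $P_q(t)$ reads only rows with $L2^i\le3(|t|+R)$. If such a row has date $0$, computing it calls $P_p^0$ at the children with arguments of modulus at most $3(|t|+R)$. By induction over the levels, every row of date $0$ that is ever read satisfies

$$\kappa^m\tau_*\le(L-1)2^i\le6^jR.$$

This leaves $\mathcal O(j)$ rows at each node.

The residuals, the radii and the pass (3.2) cost $\mathcal O(n_j)$ per cycle. Since $n_{j-m}\le C2^{-md}n_j$, Lemma 4.2 bounds the work for all rows by

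$$Cn_j\sum_{m\ge1}2^{-md}m^5(j+m\nu)\le C(j+\nu)n_j.\qquad\square$$

In particular, for $0<\varepsilon<1$ the reduction $\|u^\nu-u_j\|\le\varepsilon\|w-u_j\|$ is reached with

$$\mathcal O\bigl(n_j(j+\log(1/\varepsilon))\bigr) \tag{5.10}$$

operations, even if $w$ violates the constraints. Unlike (1.4), estimate (5.9) bounds the whole sequence rather than the quotient of successive errors. Stepwise contraction is obtained by restarting. The map $w\mapsto u^1$ contracts $G$ by $\rho$, and $\mathcal O(j)$ cycles halve the energy norm of the error. Both cost $\mathcal O(jn_j)$.

The rate carries over to the norm in (1.4). Assume (1.3). Then $G(v)-\frac12\|v-u_j\|^2$ is a sum of nonnegative nodal terms, by the optimality condition for $u_j$. At nodes with $u_j(p)>0$ these terms are first-order Taylor remainders of $h_p\Phi$. Since $u^\nu\to u_j$, we get

$$\|u^\nu-u_j\|_{u_j}^2\le4G(u^\nu)\le4\rho^\nu\Gamma$$

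for all large $\nu$, without non-degeneracy.

The iterations of [10] cannot satisfy (5.9) in general. Take the five-point Laplacian on the unit square, $\Phi=0$ on $[0,\infty)$, $\ell(v)=\int_{\{x_1<1/4\}}v\,dx$, red-black ordering and the initial iterate zero. Each smoothing step enlarges the support by at most two mesh widths beyond the loaded region. The coarse grid correction leaves zero nodal values unchanged [10, (4.5)]. Hence the iterates vanish on $\{x_1>1/2\}$ for a number of steps proportional to $2^j$, although $u_j$ approximates a positive function.

The constants $\theta$ and $\kappa$ supplied by our proofs are small. We have not optimized them, and we make no claim about practical performance.

## 6. A Lower Bound

Let $\Omega=(0,1)^2$ carry the uniform triangulation of mesh width $h=2^{-j}$, $j\ge2$, for which $a(v,v')=(\nabla v,\nabla v')$ gives the five-point stencil. Let $\Phi_p=h^2\Phi$.

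We consider algorithms that know $a$, $\ell$ and $w$ and learn about $\Phi$ through *queries*. A query selects a point $z$, either directly or as the solution of $x\in z+t\,\partial\Phi(z)$ for chosen $x\in\mathbb R$ and $t>0$. It returns $z$ together with the value and all existing derivatives of $\Phi$ at $z$. The proof below uses a resisting oracle in the sense of [12]. Related bounds for resource allocation are given in [7].

**Theorem 6.1.** *There are absolute constants $c,\varepsilon_0>0$ and, for each $j\ge2$, data $\ell,w$ with the following property. Let $0<\varepsilon\le\varepsilon_0$. Suppose that, for every convex $\Phi$ satisfying (1.3), a deterministic algorithm makes at most $Q$ queries and returns $\tilde u$ with $\|\tilde u-u_j\|\le\varepsilon\|w-u_j\|$. Then $Q\ge c\,n_j\log(1/\varepsilon)$.*

*Proof.* Choose $n\ge n_j/C$ disjoint pairs of horizontally adjacent nodes such that the stencil does not couple different pairs. Let $w$ take the values $3,6,\dots,6n$ at these nodes and vanish elsewhere. Put $\ell(\lambda_p)=a(w,\lambda_p)+w(p)$ at paired nodes and $\ell(\lambda_p)=a(w,\lambda_p)-5$ otherwise. We use

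$$h^2\Phi(z)=\tfrac12z^2-\int_0^z\beta(s)\,ds,\qquad z\ge0,$$

with $\beta\in C_c^\infty(0,\infty)$ and $|\beta'|\le\frac12$. These functions are convex and satisfy (1.3).

Suppose that $e$ vanishes at unpaired nodes, that $|e|\le1$, and that

$$5e(p)-e(p')=\beta(w(p)+e(p)) \tag{6.1}$$

for every paired node $p$ with partner $p'$. Then $w+e$ satisfies the optimality conditions and equals $u_j$.

We start from $\beta=0$ and modify $\beta$ as the queries arrive. Each pair has a radius $\varrho$, initially $1$. Each of its nodes has the open interval of radius $\varrho$ around its current solution value. We maintain that these intervals are nested in time, that $\beta$ is constant on each, and that they contain no point queried so far.

Fix $b\in C_c^\infty(-1,1)$ with $\int b=0$, $|b'|\le\frac12$ and $b=24\gamma>0$ on $[-\frac12,\frac12]$. Then $24\gamma\le\frac14$. A *move* on the pair $(p,p')$ adds $\pm\varrho\,b((\cdot-u_j(p'))/\varrho)$ to $\beta$. Since $\int b=0$, it changes $\Phi$ only on a compact subset of the interval of $p'$, so all earlier answers remain valid. By (6.1), the solution values at $p$ and $p'$ move by $\pm\gamma\varrho$ and $\pm5\gamma\varrho$. The invariants hold again with radius $\gamma\varrho$.

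If the current answer $z$ to a query lies in the interval of some node $p$, we make a move on $(p,p')$ with the sign that takes $u_j(p)$ away from $z$. The answer is unchanged, and $z$ lies outside the new intervals. Other queries cause no move.

When the algorithm stops, the radii are $\varrho_i=\gamma^{Q_i}$ with $\sum_iQ_i\le Q$. We make one more move on every pair, either all with sign $+$ or all with sign $-$. Both resulting functions $\Phi$ agree with all answers. By Jensen's inequality and $|e|\le1$, their solutions $u^\pm$ satisfy

$$\|u^+-u^-\|^2\ge\sum_i(\gamma\varrho_i)^2\ge n\gamma^{2+2Q/n},\qquad\|u^\pm-w\|^2\le10n.$$

The same output $\tilde u$ must serve both problems. Hence $\gamma^{1+Q/n}\le2\sqrt{10}\,\varepsilon$, and the assertion follows. □

For $d=2$ and $\varepsilon\le\min\{\varepsilon_0,2^{-j}\}$, the work bound (5.10) is therefore of optimal order among deterministic methods with this access to $\Phi$.

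## References

[1] L. Badea. Global convergence rate of a standard multigrid method for variational inequalities. *IMA J. Numer. Anal.*, 34:197–216, 2014.

[2] F. Bornemann and H. Yserentant. A basic norm equivalence for the theory of multilevel methods. *Numer. Math.*, 64:455–476, 1993.

[3] J.H. Bramble, J.E. Pasciak, and J. Xu. Parallel multilevel preconditioners. *Math. Comp.*, 55:1–22, 1990.

[4] L. Chen, R. Peng, and D. Wang. $\ell_2$-norm flow diffusion in near-linear time. arXiv:2105.14629.

[5] C. Gräser and R. Kornhuber. Multigrid methods for obstacle problems. *J. Comput. Math.*, 27:1–44, 2009.

[6] C. Gräser and O. Sander. Truncated nonsmooth Newton multigrid methods for block-separable minimization problems. *IMA J. Numer. Anal.*, 39:454–481, 2019.

[7] D.S. Hochbaum. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Math. Oper. Res.*, 19:390–409, 1994.

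[8] V. Kolmogorov, T. Pock, and M. Rolinek. Total variation on a tree. *SIAM J. Imaging Sci.*, 9:605–636, 2016.

[9] R. Kornhuber. Monotone multigrid methods for elliptic variational inequalities II. *Numer. Math.*, 72:481–499, 1996.

[10] R. Kornhuber. On constrained Newton linearization and multigrid for variational inequalities. *Numer. Math.*, 91:699–721, 2002.

[11] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93:273–299, 1965.

[12] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[13] P. Oswald. *Multilevel Finite Element Approximation*. Teubner, Stuttgart, 1994.

[14] J. Park. Additive Schwarz methods for semilinear elliptic problems with convex energy functionals: Convergence rate independent of nonlinearity. arXiv:2308.09997.

[15] J. Park. A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. arXiv:2612.49630.

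[16] X.-C. Tai. Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities. *Numer. Math.*, 93:755–786, 2003.
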